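# On the High-SNR Capacity Region of the Gaussian Cognitive Interference Channel with Out-of-Band Unidirectional Destination Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination decodes its own message and also relays for the primary user. We study this channel when both destinations are noisy, no degradedness is assumed, and cooperation takes place over an out-of-band link of capacity $C$. For the scalar Gaussian channel with a nonsingular gain matrix and a nonzero secondary direct gain, we determine the whole capacity region in closed form to within $O(\mathrm{SNR}^{-1/2})$ bits. The gap is uniform in $C$ and in the noise correlation. For a class of modulo-additive channels with conditionally independent outputs, we determine the capacity region exactly. The main step is a new converse, which limits what the link can gain by describing interference and noise. It shows that the outer bound of Chu and Su can overestimate the Gaussian sum capacity by amounts approaching half a bit.

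## I. INTRODUCTION

Most of the usable radio spectrum is already licensed, so a new service often has to share a band with its owner. Cognitive radio aims to make such sharing acceptable by letting the newcomer adapt to the licensed transmission and assist it [1].

A basic model is the *cognitive interference channel* (*CIFC*) of Devroye et al. [2], in which the sender of the cognitive user (CU) knows the message of the primary user (PU). Its Gaussian capacity region is known under weak interference [3], [4], and to within half a bit per real dimension in general [5].

The *CIFC with unidirectional destination cooperation* (*CIFC-UDC*) also lets the secondary destination transmit to the primary destination [6]. Chu and Su [7] proposed to relieve the interference at both destinations together. They used Gel'fand-Pinsker (GP) precoding [8] at the cognitive sender, and interference forwarding [9] and compress-and-forward [10] at the secondary destination. They proved an outer bound and found the capacity region for two classes, which were later enlarged in [11], [12]. In each of these classes, either the secondary destination is noiseless or the primary destination is degraded. Whether such a combination is optimal for noisy, non-degraded channels remained open.

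Related models have partial answers. Without cognition, Wang and Tse [13] approximated the capacity region with conferencing destinations to within two bits. For the Z-interference channel with a one-way link, Zhou and Yu [14] found the capacity region under strong interference and the high-SNR sum capacity at a fixed link rate. For more capable broadcast channels with a link, decode-and-forward is known to be optimal on part of the boundary [15]. A recurring obstacle is that the auxiliary variables in converse proofs depend on the noise of the relay [11], [16].

In this work, we answer the question for two families of channels in which the cooperation link is out-of-band and has capacity $C$.

Our main result concerns the scalar Gaussian channel. We give a closed-form region and prove that it equals the capacity region up to a power offset between $1-6/\sqrt\Lambda$ and $1+3/\sqrt\Lambda$. Here $\Lambda>36$ is the smallest of the squared singular values of the gain matrix and the nonzero squared gains of the cognitive sender. Nothing else is assumed about how the gains, the noise correlation and $C$ scale. This uniformity matters, because the new features of the region appear when $C$ grows with the SNR.

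The second result is the exact capacity region of a modulo-additive class. This class contains every nonsingular $2\times2$ finite-field channel with a nonzero secondary direct gain and independent additive noises of arbitrary distributions. To our knowledge, both results are new.

The two converses rest on the same accounting. The message of the CU occupies part of what the secondary destination hears, so only a limited number of link bits can carry fresh primary information. The other bits can only describe interference and noise. We charge them against a *virtual output* and then compare that output with the real one.

Several earlier ideas enter here. Aleksic et al. [17] bounded the entropy of a noise given a relay message in a modulo-sum relay channel. Liu and Goldsmith [18] exploited inputs that maximize the output entropy whatever the interference. Comparing the relay's observation with a statistical copy goes back to Zhang [19]. Our Gaussian proof also uses an auxiliary receiver in the spirit of [20], [21], and the entropy power argument of Bergmans [22].

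Section II fixes the notation and the model. Section III gives the achievable rate region. Section IV presents the outer bound and the two capacity results, and Section V concludes.

## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Logarithms are to base 2. We write $\psi(x)=\frac12\log(1+x)$, $(x)^+=\max\{x,0\}$ and $x^n=(x_1,\dots,x_n)$. The symbol $\preceq$ denotes the positive semidefinite order. For a random vector in $\mathbb R^n$, let

$$\bar h(X^n|B)=\tfrac1n h(X^n|B)-\tfrac12\log 2\pi e .$$

We use the conditional *entropy power inequality* (*EPI*) [22], [23]. If $Z^n$ is i.i.d. $\mathcal N(0,v)$ and independent of $(X^n,B)$, then

$$4^{\bar h(X^n+Z^n|B)}\ge 4^{\bar h(X^n|B)}+v. \tag{II.1}$$

Typicality and the covering, packing and Markov lemmas are as in [23].

### B. Definitions and Channel Model

*Definition 1:* A CIFC-UDC with an out-of-band link consists of a memoryless channel $p(y_1,y_2|x_1,x_2)$ and a noiseless link of capacity $C\ge0$ from destination 2 to destination 1. User 1 is the PU and user 2 is the CU.

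*Definition 2:* A code of length $n$ has independent messages $W_k$, uniform on $\{1,\dots,2^{nR_k}\}$, and consists of:

- encoders $X_1^n(W_1)$ and $X_2^n(W_1,W_2)$;
- a link message $M(Y_2^n)$ taking at most $2^{nC}$ values;
- decoders $\hat W_1(Y_1^n,M)$ and $\hat W_2(Y_2^n)$.

The capacity region $\mathcal C$ is the closure of the set of rate pairs for which the average error probability can be made to vanish.

This is the model of [7] when the input $X_3$ of destination 2 reaches destination 1 on a separate band. The causality requirement of [7] costs no rate, since $M$ can be sent during the next block.

*Definition 3:* The Gaussian CIFC-UDC is the real channel

$$\begin{aligned}Y_1&=a_{11}X_1+a_{12}X_2+Z_1,\\ Y_2&=a_{21}X_1+a_{22}X_2+Z_2,\end{aligned}\tag{II.2}$$

with $a_{22}\neq0$ and unit power constraints on both senders. The noises are jointly Gaussian with zero means, unit variances and correlation $\rho\in(-1,1)$. The gain matrix $A=(a_{jk})$ has rows $a_1,a_2$, and $b=a_{12}/a_{22}$.

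For an input covariance $\Sigma$, and with $e_1=(1,0)$, define

$$\begin{aligned}P(\Sigma)&=a_1\Sigma a_1^T,\\ Q(\Sigma)&=\min_\alpha\,(a_2-\alpha e_1)\Sigma(a_2-\alpha e_1)^T,\\ V(\Sigma)&=\min_\alpha\,(a_2-\alpha a_1)\Sigma(a_2-\alpha a_1)^T.\end{aligned}\tag{II.3}$$

Thus $P$ is the signal power at destination 1. For Gaussian inputs, $Q$ is the variance of the signal at destination 2 given $X_1$, and $V$ is its variance given the signal at destination 1. All three are homogeneous and superadditive in $\Sigma$, being minima of linear functions.

Let $\Sigma_\theta$ have unit diagonal and off-diagonal entry $\theta$. The values at $\Sigma_\theta$ are

$$P_\theta=a_{11}^2+a_{12}^2+2\theta a_{11}a_{12},\qquad Q_\theta=a_{22}^2(1-\theta^2),\qquad V_\theta=\frac{(\det A)^2(1-\theta^2)}{P_\theta},$$

where the last formula requires $P_\theta>0$.

## III. AN ACHIEVABLE RATE REGION FOR THE CIFC-UDC

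The scheme combines rate splitting, GP precoding, binning of a decoded layer, and compression. The variable $U$ is the layer that is forwarded, and $S$ is a private layer superposed on it.

*Theorem 1:* For a channel with finite alphabets, fix a distribution $p(x_1,u)p(s|u)$, a function $x_2(x_1,s)$ and a test channel $p(\hat y|u,s,y_2)$. Put

$$Y=(Y_1,\hat Y),\qquad C'=C-I(\hat Y;U,S,Y_2),$$

and assume that $C'>0$ or that $\hat Y$ is constant. Then $\mathcal C$ contains every nonnegative pair satisfying

$$\begin{align}R_1&<I(X_1,U;Y)+C' \tag{III.1.A}\\ R_2&<I(U,S;Y_2)-I(U;X_1)\tag{III.1.B}\\ R_1+R_2&<I(X_1,U;Y)+I(S;Y_2|U)+C'\tag{III.1.C}\\ R_1+R_2&<I(U,S;Y_2)+I(X_1;Y|U).\tag{III.1.D}\end{align}$$

The same holds for the Gaussian CIFC-UDC with jointly Gaussian variables satisfying $\mathbb EX_k^2<1$.

*Proof:* Let

$$R_{11}=\min\{R_1,I(X_1;U,Y)\},\qquad R_{22}=\min\{R_2,I(S;Y_2|U)\},$$

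and $R_0=R_1+R_2-R_{11}-R_{22}$. Split off a part $m_{kk}$ of $W_k$ at rate $R_{kk}$, and collect the rest of both messages in $m_0$. The first inequality below follows from (III.1.B) and (III.1.D), and the second from (III.1.A) and (III.1.C):

$$\begin{align}R_0+R_{22}+I(U;X_1)&<I(U,S;Y_2),\tag{III.2.A}\\ R_{11}+R_0&<I(X_1,U;Y)+C'.\tag{III.2.B}\end{align}$$

There are two cases. If $R_1<I(X_1;Y)$, then $W_1=m_{11}$. Otherwise $R_{11}\ge I(X_1;Y)$, and (III.2.B) gives

$$R_0<I(U;Y|X_1)+C'.\tag{III.2.C}$$

Since $\mathcal C$ is closed, we may now lower $R_{11}$ and $R_{22}$ slightly whenever they are positive.

*Codebook.* Take $R'$ slightly above $I(U;X_1)$ and $\hat R$ slightly above $I(\hat Y;U,S,Y_2)$. Take either rate equal to zero if the corresponding mutual information vanishes. Generate independent codewords $x_1^n(m_{11})$, $u^n(m_0,l)$ for $l\le2^{nR'}$, and $\hat y^n(k)$ for $k\le2^{n\hat R}$, each from its marginal. Superpose codewords $s^n(m_0,l,m_{22})$ on $u^n(m_0,l)$. Assign each pair $(m_0,l)$ to one of $2^{n(C-\hat R)}$ bins, uniformly and independently.

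*Encoding.* Sender 1 transmits $x_1^n(m_{11})$. Sender 2 takes the first $l$ for which $u^n(m_0,l)$ is jointly typical with $x_1^n(m_{11})$, and transmits $x_2(x_{1i},s_i)$ at time $i$.

*Destination 2.* It decodes $(m_0,l,m_{22})$. It picks $k$ at random among the indices for which $\hat y^n(k)$ is jointly typical with $(u^n,s^n,y_2^n)$. It sends $k$ and the bin of $(m_0,l)$.

*Destination 1.* In the first case, it decodes $m_{11}$ alone from $(y_1^n,\hat y^n)$. In the second, it looks for the unique $(m_{11},m_0,l)$ that agrees with the bin and makes $(x_1^n,u^n,y_1^n,\hat y^n)$ jointly typical.

*Errors.* When bounding the error of destination 1, we may assume that destination 2 uses the true indices. The covering and Markov lemmas show that both searches succeed and that all the true sequences are jointly typical, with probability tending to one.

Given the true indices and sequences, the other codewords keep their generating laws, except for the $u^n$ rejected by sender 2. Each rejected codeword is conditioned on an event whose probability tends to one. This multiplies a packing estimate by at most 2.

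Destination 2 therefore succeeds by (III.2.A) and the choice of $R_{22}$. Destination 1 succeeds in the first case because $R_1<I(X_1;Y)$. In the second case, the exponents for the three kinds of wrong candidates are as follows, up to arbitrarily small terms.

| Wrong indices | Expected number in the bin | Decay of the probability of typicality |
|---|---|---|
| $m_{11}$ only | $R_{11}$ | $I(X_1;U,Y)$ |
| $(m_0,l)$ only | $R_0+I(U;X_1)-C'$ | $I(U;X_1)+I(U;Y\mid X_1)$ |
| both | $R_{11}+R_0+I(U;X_1)-C'$ | $I(U;X_1)+I(X_1,U;Y)$ |

These errors vanish by the choice of $R_{11}$, by (III.2.C) and by (III.2.B), respectively.

For Gaussian variables, call sequences typical when their empirical second moments are close to the true ones. Covering and packing hold with the same exponents. The Markov lemma is replaced by rotation invariance: the component of $\hat y^n$ orthogonal to $(u^n,s^n,y_2^n)$ has a uniformly random direction. Typical inputs meet the power constraints, and any other input is replaced by zero. ∎

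*Remark 1:* The ingredients of Theorem 1 are those of [7], and the binning step appears in [14]. One difference from [7] is that $\hat Y$ may depend on the decoded private layer. Destination 2 can thus separate that layer from its own noise and recombine the two in the proportions seen at destination 1.

## IV. A NEW OUTER BOUND AND TWO CAPACITY RESULTS FOR THE CIFC-UDC

We begin with an outer bound that holds for every Gaussian CIFC-UDC at every SNR. For $R,E\ge0$, define

$$F(R,E)=\max_{\rho^2\le\tau\le1}\psi\Big(\min\{\tau,b^2\}(4^R-1)+(1-\tau)(4^E-1)\Big).\tag{IV.1}$$

Equivalently, $4^{F(R,E)}=\max_\tau f_\tau$, where

$$f_\tau=m_\tau4^R+(\tau-m_\tau)+(1-\tau)4^E,\qquad m_\tau=\min\{\tau,b^2\}.\tag{IV.2}$$

The function $F$ is continuous and nondecreasing in both arguments. Also, $F(R,E+\eta)\le F(R,E)+\eta$ for $\eta\ge0$.

*Theorem 2:* If $(R_1,R_2)$ lies in the capacity region of the Gaussian CIFC-UDC, there is a $\theta\in[-1,1]$ such that, for every $\nu>0$,

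$$\begin{align}R_2&\le\psi(Q_\theta),\tag{IV.3.A}\\ R_1&\le\psi(P_\theta)+C-F\big(R_2,(R_2+C-L_{\theta,\nu})^+\big)+\psi(1/\nu),\tag{IV.3.B}\end{align}$$

where

$$L_{\theta,\nu}=\frac12\log\left(1+a_2\Sigma_\theta a_2^T-\frac{(a_1\Sigma_\theta a_2^T+\rho)^2}{1+\nu+P_\theta}\right).$$

*Proof:* See the Appendix. ∎

Before applying this bound, we treat a discrete class in which the same accounting gives an exact answer.

*Definition 4:* A CIFC-UDC with finite alphabets and an out-of-band link is *modulo-additive* if $X_1$ and $Y_1$ range over a finite abelian group $\mathbb A$, and

$$S=\phi(X_1,X_2),\qquad Y_1=X_1+T,\qquad p(t,y_2|x_1,x_2)=p(t|s)\,p(y_2|s).$$

Here $\phi(x_1,\cdot)$ is onto the alphabet $\mathcal S$ for each $x_1$. The channels $p(t|s)$ and $p(y_2|s)$ are arbitrary.

For example, read (II.2) over a finite field, with $\det A\ne0$, $a_{22}\ne0$ and independent noises. Taking $S=a_{21}X_1+a_{22}X_2$ gives

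$$Y_1=\frac{\det A}{a_{22}}X_1+bS+Z_1,$$

which has the required form after relabeling $X_1$.

*Theorem 3:* The capacity region of a modulo-additive CIFC-UDC consists of the nonnegative pairs satisfying

$$\begin{align}R_1&\le\log|\mathbb A|-H(T|U)+C\tag{IV.4.A}\\ R_2&\le I(S;Y_2)\tag{IV.4.B}\\ R_1+R_2&\le\log|\mathbb A|-H(T|U)+I(S;Y_2|U)+C\tag{IV.4.C}\\ R_1+R_2&\le\log|\mathbb A|-H(T|U)+I(S;Y_2)\tag{IV.4.D}\end{align}$$

for some $p(u,s)p(t|s)p(y_2|s)$ with $|\mathcal U|\le|\mathcal S|+1$.

*Proof:* For achievability, apply Theorem 1 with $X_1$ uniform and independent of $(U,S)$. Take $\hat Y$ constant, and choose $X_2$ so that $\phi(X_1,X_2)=S$. Then

$$I(X_1,U;Y_1)=I(X_1;Y_1|U)=\log|\mathbb A|-H(T|U),$$

and taking the closure gives (IV.4) when its right sides are positive. Otherwise one of the two rates is zero, and a single-user code suffices.

For the converse, pass $S^n$ through a second, independent copy of $p(y_2|s)$, and call the result $\tilde Y_2^n$. Fano's inequality gives, up to $o(n)$ terms,

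$$\begin{align}nR_1&\le I(W_1;M)+n\log|\mathbb A|-H(T^n|W_1,M),\tag{IV.5.A}\\ nR_2&\le I(S^n;Y_2^n|W_1)=I(S^n;\tilde Y_2^n|W_1)\notag\\ &\le H(M|W_1)+I(S^n;\tilde Y_2^n|W_1,M),\tag{IV.5.B}\\ nR_2+I(W_1;M)&\le I(S^n;Y_2^n|W_1)+I(W_1;Y_2^n)\le\textstyle\sum_iI(S_i;Y_{2i}).\tag{IV.5.C}\end{align}$$

Let $U_i=(W_1,M,\tilde Y_2^{i-1},T_{i+1}^n)$. Given $S^n$, the pair $(W_1,M)$ is independent of $(\tilde Y_2^n,T^n)$. Hence $U_i-S_i-(\tilde Y_{2i},T_i)$ is a Markov chain. This could fail with $Y_2$ in place of $\tilde Y_2$, and it is the reason for introducing the copy.

Conditioning gives $H(T^n|W_1,M)\ge\sum_iH(T_i|U_i)$. Telescoping $H(\tilde Y_2^{i},T_{i+1}^n|W_1,M)$ over $i$ and subtracting $\sum_iH(\tilde Y_{2i}|S_i)$ gives

$$I(S^n;\tilde Y_2^n|W_1,M)-H(T^n|W_1,M)=\sum_i\big[I(S_i;\tilde Y_{2i}|U_i)-H(T_i|U_i)\big].\tag{IV.6}$$

Absorb a uniform time index into $U$, and let $\tilde Y_2$ play the role of $Y_2$ in the single-letter distribution. Then (IV.5.A) gives (IV.4.A), and (IV.5.C) gives (IV.4.B). Their sum gives (IV.4.D). Adding (IV.5.A) and (IV.5.B), and using (IV.6) and $H(M)\le nC$, gives (IV.4.C).

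The cardinality bound follows from the support lemma [23] by preserving $p(s)$, $H(T|U)$ and $H(Y_2|U)$. It also makes the region closed. ∎

*Remark 2:* Let $Y_1=X_1\oplus X_2\oplus Z_1$ and $Y_2=X_2\oplus Z_2$, with independent Bernoulli noises of parameters $p_2\le p_1\le\frac12$. Write $H_b$ for binary entropy and $*$ for binary convolution. By Mrs. Gerber's lemma [23], the capacity region is the union over $\alpha\in[0,\frac12]$ of

$$\begin{aligned}R_1&\le1-H_b(\alpha*p_1)+C,\qquad R_2\le1-H_b(p_2),\\ R_1+R_2&\le1-H_b(\alpha*p_1)-H_b(p_2)+\min\{H_b(\alpha*p_2)+C,\,1\}.\end{aligned}$$

We now return to the Gaussian channel.

*Definition 5:* Let $A$ be nonsingular. For $\lambda>0$, the region $\mathcal G(\lambda)$ consists of the nonnegative pairs that satisfy, for some $\theta\in(-1,1)$,

$$\begin{align}R_2&\le\psi(\lambda Q_\theta),\tag{IV.7.A}\\ R_1&\le\psi(\lambda P_\theta)+C-F\Big(R_2,\big(R_2+C-\psi(\lambda V_\theta)\big)^+\Big).\tag{IV.7.B}\end{align}$$

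With $\sigma_{\min}(A)$ the smallest singular value of $A$, let

$$\Lambda=\min\{\sigma_{\min}(A)^2,\ a_{22}^2,\ a_{12}^2\},$$

where the last entry is omitted if $a_{12}=0$.

*Theorem 4:* Consider a Gaussian CIFC-UDC with $\Lambda>36$, and put $\delta=\Lambda^{-1/2}$. For every $C\ge0$ and every $\rho\in(-1,1)$,

$$\mathcal G(1-6\delta)\ \subseteq\ \mathcal C\ \subseteq\ \mathcal G(1+3\delta).\tag{IV.8}$$

Moreover, let $\eta=\frac12\log\frac{1+3\delta}{1-6\delta}$. If $(R_1,R_2)$ belongs to the outer region, then $((R_1-2\eta)^+,(R_2-\eta)^+)\in\mathcal C$.

*Proof:* *Converse.* Apply Theorem 2 with $\nu=\sqrt\Lambda$, and put $\gamma=(2+\nu)/\Lambda=\delta+2\delta^2$. Let

$$K=A\Sigma_\theta A^T+\begin{pmatrix}1+\nu&\rho\\ \rho&1\end{pmatrix}.$$

The second summand is $\preceq(2+\nu)I\preceq\gamma AA^T$. Hence

$$K\preceq(1+\gamma)A\Sigma_{\theta'}A^T,\qquad\theta'=\theta/(1+\gamma).$$

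Since $4^{L_{\theta,\nu}}=\min_\alpha(-\alpha,1)K(-\alpha,1)^T$, we obtain

$$1+P_\theta\le(1+\gamma)P_{\theta'},\qquad4^{L_{\theta,\nu}}\le(1+\gamma)V_{\theta'}.$$

Also $Q_\theta\le Q_{\theta'}$ and $(1+1/\nu)(1+\gamma)\le1+3\delta$. Thus (IV.3) implies (IV.7) with $\theta'$ and $\lambda=1+3\delta$.

*Achievability for $a_{12}\ne0$.* Let $(R_1,R_2)$ satisfy (IV.7) with $\lambda=1-6\delta$. Set

$$\Sigma'=(1-4\delta)\Sigma_\theta+2\delta I,\qquad\mu=\frac1{2\delta},$$

and write $P',Q',V'$ for the values of (II.3) at $\Sigma'$.

Each of $P(I),Q(I),V(I)$ is at least $\Lambda$. By superadditivity,

$$P'\ge(1-4\delta)P_\theta+2\delta\Lambda\ge(1+2\delta)(1+\lambda P_\theta),$$

and the same holds for $Q'$ and $V'$. With $E=(R_2+C-\frac12\log V')^+$, it follows that

$$R_2\le\tfrac12\log Q',\qquad R_1\le\tfrac12\log P'+C-F(R_2,E)-\psi(1/\mu).\tag{IV.9}$$

We need one more estimate. From $a_1=ba_2+(\det A/a_{22})e_1$,

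$$\frac{\|a_1\|}{|b\det A|}\le\frac{\|a_2\|}{|\det A|}+\frac1{|a_{12}|}\le2\delta .$$

Since $V'\ge2\delta V(I)=2\delta(\det A)^2/\|a_1\|^2$, this gives

$$V'\ge\mu/b^2.\tag{IV.10}$$

The scheme has one parameter $p\in[0,R_2]$, the rate of the part of $W_2$ placed in the forwarded layer. Define the private power and the compression rate by

$$q=4^{R_2-p}-1,\qquad c=(E-p)^+ .$$

Let $X'\sim\mathcal N(0,\Sigma')$ and $S'\sim\mathcal N(0,q)$ be independent, and take

$$X_1=X_1',\qquad X_2=X_2'+S'/a_{22},\qquad U=a_2X',\qquad S=U+S'.$$

The variable $bS'+\rho Z_2$ is a function of $(U,S,Y_2)$. Let $\hat Y$ be its reconstruction through the Gaussian rate-distortion test channel of rate $c$. Then $Y_1-\hat Y$ equals $a_1X'$ plus an independent Gaussian noise of variance

$$\Phi=(b^2q+\rho^2)4^{-c}+1-\rho^2 .$$

With $G'=\operatorname{Var}U$, we have $\operatorname{Var}(a_1X'|U)=P'V'/G'$. Therefore

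$$\begin{gathered}I(X_1,U;Y)>\tfrac12\log\frac{P'}{\Phi},\qquad I(X_1;Y|U)>\tfrac12\log\frac{P'V'}{G'\Phi},\\ I(U,S;Y_2)>\tfrac12\log G',\qquad I(U;X_1)=\tfrac12\log\frac{G'}{Q'},\qquad I(S;Y_2|U)=R_2-p.\end{gathered}$$

Inequality (III.1.B) holds by (IV.9). Because $p+c\ge E$, the other three inequalities of (III.1) hold whenever

$$R_1\le\tfrac12\log P'+C-\tfrac12\log D(p),\tag{IV.11}$$

where

$$D(p)=4^{p+c}\Phi=b^24^{R_2}+(\rho^2-b^2)4^p+(1-\rho^2)4^{\max\{p,E\}}.$$

By (IV.9), it remains to find $p$ such that

$$q<2\delta a_{22}^2,\qquad c\le C,\qquad D(p)\le(1+1/\mu)\,4^{F(R_2,E)}.\tag{IV.12}$$

The first condition ensures the power constraints. If $c=C>0$, we apply Theorem 1 with a slightly smaller compression rate and pass to the limit.

Define $p^*$ by the following table. The last column follows by substitution, with $f_\tau$ evaluated at $(R_2,E)$.

| Regime | $p^*$ | $D(p^*)$ |
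|---|---|---|
| $b^2\le\rho^2$ | $0$ | $f_{\rho^2}$ |
| $\rho^2<b^2\le1$ | $\min\{E,R_2\}$ | $f_{b^2}$ if $E\le R_2$, otherwise $f_{\rho^2}$ |
| $b^2>1$ | $R_2$ | $f_1$ if $E\le R_2$, otherwise $f_{\rho^2}$ |

In every case $D(p^*)\le4^{F(R_2,E)}$.

If $b^2>1$, take $p=p^*$. Then $q=0$, and $c\le C$ because $V'\ge1$.

If $b^2\le1$, take

$$p=\max\Big\{p^*,\ R_2-\tfrac12\log(\mu/b^2)\Big\},$$

which is at most $R_2$ since $\mu>1$. Then $q<\mu/b^2\le\mu a_{22}^2/\Lambda<2\delta a_{22}^2$. By (IV.10), $p\ge R_2-\frac12\log V'$, so $c\le C$. If $p>p^*$, then

$$D(p)-D(p^*)\le\big[(\rho^2-b^2)^++1-\rho^2\big]4^p\le\frac{b^24^{R_2}}{\mu}\le\frac{f_1}{\mu}.$$

This proves (IV.12).

*Achievability for $a_{12}=0$.* Now $b=0$, $P_\theta=a_{11}^2$ and $V_\theta=Q_\theta\le a_{22}^2$. Both $a_{11}^2$ and $a_{22}^2$ are at least $\Lambda$, so $\psi(\lambda a_{kk}^2)<\frac12\log a_{kk}^2$ for $k=1,2$. Put $E=(R_2+C-\psi(\lambda V_\theta))^+$. By (IV.7.A), $E\le C$.

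Use the encoders of Theorem 1 with independent Gaussian inputs of nearly unit power and $U=S=a_2X$. Destination 2 can decode any rate below $\frac12\log a_{22}^2$. Since $R_2+C-E\le\psi(\lambda a_{22}^2)$, it can decode $W_2$ together with a part of $W_1$ of rate $C-E$.

It forwards that part and describes $\rho Z_2$ at rate $E$. Destination 1 decodes $x_1^n$ alone from $(y_1^n,\hat y^n)$. This achieves every primary rate up to

$$C-E+\psi\Big(\frac{a_{11}^2}{\rho^24^{-E}+1-\rho^2}\Big)>\psi(\lambda a_{11}^2)+C-F(R_2,E).$$

*The additive gap.* Passing from $\lambda=1+3\delta$ to $\lambda=1-6\delta$ lowers each term $\psi(\lambda\,\cdot)$ by at most $\eta$. The right side of (IV.7.A) therefore drops by at most $\eta$, and that of (IV.7.B) by at most $2\eta$. Lowering $R_2$ only relaxes (IV.7.B). If $R_1<2\eta$, the required pair is achieved by serving the CU alone. ∎

*Remark 3:* Replacing $A$ by $\sqrt{\mathrm{SNR}}\,A$ multiplies $\Lambda$ by $\mathrm{SNR}$. For each fixed nonsingular $A$ with $a_{22}\neq0$, the gap is thus $O(\mathrm{SNR}^{-1/2})$, even when $C$ and $\rho$ vary with the SNR. The gains may also grow at different rates, provided that $\Lambda\to\infty$.

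*Remark 4:* In (IV.7.B), the term $\psi(V_\theta)$ measures what destination 2 hears beyond destination 1. The CU uses $R_2$ of it, so the link has an excess $E=(R_2+C-\psi(V_\theta))^+$ that cannot carry fresh primary information. The table shows how this excess should be spent, up to the vanishing gap. If $b^2>\rho^2$, decoded interference comes first, and noise is described only after all of $W_2$ has been delivered. If $b^2\le\rho^2$, interference and noise are compressed together.

*Corollary 1:* If $a_{12}\ne0$, then as $\Lambda\to\infty$ the sum capacity equals

$$\sup_{|\theta|<1}\left\{\psi(P_\theta)+C-\frac12\log\max_{\rho^2\le\tau\le1}\left[m_\tau+(1-\tau)\frac{4^C}{1+V_\theta}\right]\right\}+O(\Lambda^{-1/2}),\tag{IV.13}$$

with an absolute implied constant.

*Proof:* Let $B$ be the inner maximum in (IV.13), with $\lambda V_\theta$ in place of $V_\theta$. By (IV.2), the value of $F$ in (IV.7.B) satisfies

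$$B\le4^{F-R_2}\le B+4^{-R_2}.$$

The left inequality bounds the sum rate in $\mathcal G(1+3\delta)$.

For achievability, replace $\theta$ by $(1-\delta)\theta$. This leaves $P_\theta$ and $V_\theta$ at least $1-\delta$ times their former values and ensures $1-\theta^2\ge\delta$. Take $\lambda=1-6\delta$ and $R_2=\psi(\lambda Q_\theta)$. Since $B\ge\min\{1,b^2\}$, we get $4^{-R_2}/B\le\delta/\lambda$. If the resulting bound on $R_1$ is negative, the achievable pair $(0,R_2)$ has an even larger sum.

Finally, multiplying $P_\theta$ and $V_\theta$ by $1+O(\delta)$ changes the expression in braces by $O(\delta)$. ∎

*Remark 5:* The outer bound of [7] cannot yield Theorem 4. Take $\rho=0$, $a_{21}=0$ and $C=\psi(a_{12}^2)$. Keep $b\in(0,1)$ fixed, and let $a_{22}\to\infty$ and $a_{11}/a_{12}\to\infty$.

For independent unit-power Gaussian inputs,

$$\begin{gathered}I(X_1;Y_1)+C\ge\psi(a_{11}^2),\qquad I(X_2;Y_2|X_1)=\psi(a_{22}^2),\\ I(X_1,X_2;Y_1,Y_2)\ge\psi(a_{11}^2)+\psi(a_{22}^2).\end{gathered}$$

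Hence the interference-free pair $(\psi(a_{11}^2),\psi(a_{22}^2))$ satisfies all five inequalities of [7, Theorem 2], with a constant auxiliary variable and with $X_3$ carrying $C$ bits.

In (IV.13), however, $\theta=0$ is asymptotically optimal and $4^C/(1+V_0)\to b^2$. The inner maximum tends to $b^2(2-b^2)$. The sum capacity is therefore

$$\psi(a_{11}^2)+\psi(a_{22}^2)-\tfrac12\log(2-b^2)+o(1),$$

and the shortfall approaches half a bit as $b\to0$.

## V. CONCLUSION

For the scalar Gaussian CIFC-UDC with an out-of-band link, a nonsingular gain matrix and a nonzero secondary direct gain, we have determined the capacity region to within a gap that vanishes at high SNR. The gap is uniform in the link capacity and the noise correlation. For modulo-additive channels with conditionally independent outputs, the capacity region has been determined exactly.

These results confirm the combination of GP precoding and interference forwarding proposed in [7]. It is exactly optimal in the modulo-additive class. In the Gaussian class, it is asymptotically optimal once destination 2 also compresses the remaining interference and noise after decoding.

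We have not determined the exact Gaussian region at finite SNR. Singular gain matrices, which include the scalar Gaussian relay channel with an out-of-band link, are covered by Theorem 2 but not by Theorem 4. In-band cooperation is also outside our converses, which use the fact that the link message does not affect the channel outputs.

## APPENDIX
## PROOF OF THEOREM 2

Consider a sequence of codes with vanishing error probability. We write $W=W_1$, omit the superscript $n$, and set $x=\bar h(Y_2|W)\ge0$. Fano's inequality gives

$$R_1\le\tfrac1nI(W;Y_1,M)+o(1),\qquad R_2\le x+o(1).\tag{A1}$$

Fix $\nu>0$ and $\tau\in[\rho^2,1]$ with $\tau>0$. The case $\tau=0$ will follow by continuity. Realize the noise at destination 1 as

$$Z_1=\rho Z_2+\sqrt{\tau-\rho^2}\,N_1+\sqrt{1-\tau}\,N_2.$$

Here $Z_2,N_1,N_2$ and a further vector $N_3$ are independent standard Gaussian vectors, independent of the messages. Define a virtual output and an auxiliary receiver by

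$$\tilde Y_1=Y_1-\sqrt{1-\tau}\,N_2,\qquad J=Y_1+\sqrt\nu\,N_3.\tag{A2}$$

The pair $(N_2,N_3)$ is independent of $(W,Y_2,M,\tilde Y_1)$. Put

$$r=\tfrac1nI(W;M|J),\qquad j=\tfrac1nI(Y_1;J|W),\qquad E'=C-r+j.\tag{A3}$$

*Step 1: The excess of the link.* Since $r\le C$, we have $E'\ge0$. Moreover, $M$ is a function of $Y_2$, and $(W,Y_2)-Y_1-J$ is a Markov chain. Hence

$$\begin{aligned}nr\le I(W;Y_2|J)&=h(Y_2|J)-h(Y_2|W)+I(Y_2;J|W)\\ &\le h(Y_2|J)-h(Y_2|W)+nj .\end{aligned}$$

Together these give

$$E'\ge\big(x+C-\bar h(Y_2|J)\big)^+.\tag{A4}$$

*Step 2: The rate of the PU.* By the chain rule and by dropping $M$ from one conditioning,

$$\begin{aligned}I(W;Y_1,M)&\le I(W;J)+I(W;M|J)+I(W;Y_1|M,J)\\ &\le h(J)-h(J|W)+nr+h(Y_1|J)-h(Y_1|W,M,J).\end{aligned}$$

We have $h(J)+h(Y_1|J)=h(Y_1)+h(J|Y_1)$ and $h(J|W)-h(J|Y_1)=nj$. Therefore

$$\tfrac1nI(W;Y_1,M)\le\bar h(Y_1)+C-E'-\bar h(Y_1|W,M,J).\tag{A5}$$

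*Step 3: The entropy of the virtual output.* Given $W$, the input $X_1$ is fixed. Up to known shifts, $Y_2$ is then $a_{22}X_2$ plus white noise of variance 1, and $\tilde Y_1$ is $ba_{22}X_2$ plus white noise of variance $\tau$.

If $\tau\ge b^2$, then $\tilde Y_1$ has, up to a shift, the conditional law of $bY_2$ plus independent noise of variance $\tau-b^2$. By (II.1),

$$4^{\bar h(\tilde Y_1|W)}\ge b^24^x+\tau-b^2.$$

If $\tau<b^2$, then $Y_2$ is a stochastically degraded version of $\tilde Y_1$ given $W$. Thus $I(X_2;\tilde Y_1|W)\ge nx$, which gives $4^{\bar h(\tilde Y_1|W)}\ge\tau4^x$.

In both cases,

$$4^{\bar h(\tilde Y_1|W)}\ge\Gamma:=m_\tau4^x+\tau-m_\tau.\tag{A6}$$

*Step 4: Charging the link to the virtual output.* Let $\kappa=\nu/(\nu+1-\tau)$. By (A2) and (A3),

$$\begin{aligned}I(\tilde Y_1;J|W)&=nj+\tfrac n2\log\kappa,\\ I(\tilde Y_1;M|W,J)&\le H(M|W,J)=H(M|J)-nr\le n(C-r).\end{aligned}$$

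Subtracting both quantities from $h(\tilde Y_1|W)$ and using (A6) yields

$$4^{\bar h(\tilde Y_1|W,M,J)}\ge\kappa^{-1}\,\Gamma\,4^{-E'}.\tag{A7}$$

*Step 5: From the virtual output to the real one.* Regressing $Y_1-\tilde Y_1$ on $J-\tilde Y_1$ gives

$$Y_1=\kappa\tilde Y_1+(1-\kappa)J+N_4,$$

where $N_4$ is white Gaussian with variance $\kappa(1-\tau)$. The vector $N_4$ is independent of $J-\tilde Y_1$, and both are functions of $(N_2,N_3)$. Hence $N_4$ is independent of $(W,M,\tilde Y_1,J)$. By (II.1) and (A7),

$$\begin{aligned}4^{\bar h(Y_1|W,M,J)}&\ge\kappa^2\,4^{\bar h(\tilde Y_1|W,M,J)}+\kappa(1-\tau)\\ &\ge\kappa\,4^{-E'}\big[\Gamma+(1-\tau)4^{E'}\big].\end{aligned}$$

Substituting this into (A5) and using $1/\kappa\le1+1/\nu$, we get

$$\tfrac1nI(W;Y_1,M)\le\bar h(Y_1)+C+\psi(1/\nu)-\tfrac12\log\big[\Gamma+(1-\tau)4^{E'}\big].$$

The joint law of $(W,M,Y_1,Y_2,J)$ does not depend on $\tau$. Optimizing over $\tau$ and using (IV.2) and (A4) gives

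$$\tfrac1nI(W;Y_1,M)\le\bar h(Y_1)+C+\psi(1/\nu)-F\Big(x,\big(x+C-\bar h(Y_2|J)\big)^+\Big).\tag{A8}$$

*Step 6: The power constraints.* Let $\theta=\frac1n\sum_i\mathbb E[X_{1i}X_{2i}]$. The average second-moment matrix of the inputs is $\preceq\Sigma_\theta$. For any random vector $B$ in $\mathbb R^n$, we have $\bar h(B)\le\frac12\log(\frac1n\mathbb E\|B\|^2)$. Apply this to $Y_1$, to $Y_2-\alpha X_1$ and to $Y_2-\alpha J$, choosing the best $\alpha$ in each case. Since conditioning does not increase entropy,

$$\bar h(Y_1)\le\psi(P_\theta),\qquad x\le\psi(Q_\theta),\qquad\bar h(Y_2|J)\le L_{\theta,\nu}.\tag{A9}$$

The number $\theta$ depends on the code but not on $\nu$. Pass to a subsequence of codes along which it converges. Then (A1), (A8), (A9), and the monotonicity and continuity of $F$ give (IV.3). ∎
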